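\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\iu}{\mathrm{i}}

\title{\LARGE \bf Recursive ADAM Outside the Stability Region:\\ Recovery of Unstable Poles and Trapping by Chaos}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The averaging theory of recursive ADAM assumes that the identified model keeps returning to the stability region, although the algorithm has no projection that enforces this. The paper analyses what happens outside that region when the gain is small. For linear models of any order, ADAM is shown to contain a projection of its own. Near a generic point of the stability boundary, and for $\beta_2$ close to one, an unstable pole is pulled inside the unit circle and all signals return to bounded values. Unless the initial instability is very slight, the pole stops exactly at the radius $\beta_2^{1/4}$. A real pole can be followed from an arbitrarily large initial value, along an explicit root locus. For chaotic first order models the average updating direction instead vanishes. With probability close to one the estimate then converges next to its initial value, regardless of the true system. This occurs on an open set of weights of a tanh network of width eight.
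\end{abstract}

\section{INTRODUCTION}

On-line learning of a dynamic system requires that the model and its gradient are simulated while the parameters change. The technique is known as the recursive prediction error method \cite{LS83} and as real-time recurrent learning \cite{WZ89}. The simulated signals can grow exponentially when the model is unstable, and classical algorithms therefore project the estimate into a stability region \cite{LS83}, \cite{Ljung77}.

Wigren, Zhang and Mattsson \cite{WZM25} studied a recursive version of ADAM \cite{KB15} for a chain of integrators closed by a static function. Since ADAM has no projection, their convergence theorem rests on a boundedness condition: the estimate is assumed to visit a compact set of stable models infinitely often, with bounded signals. This raises the question treated here. When the model is unstable, does ADAM bring it back?

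Other convergence results exclude this situation as well. The analysis of \cite{MO20} is local around a stable trajectory, \cite{LSS25} constrains the weights so that the network contracts, and the tracking bounds for ADAM in \cite{ZJG26} use a projection and bounded gradients. The closest earlier idea is the self-stabilization of recursive predictors adapted by the least mean squares algorithm, found by Ja\"{\i}dane-Sa\"{\i}dane and Macchi \cite{JM88}. It is also known that the gradients of chaotic networks explode \cite{MMD22}, and that the direction of such gradients looks random in experiments \cite{Parmas18}. The failures of ADAM in \cite{Reddi18} and \cite{Dereich25} have a different cause, namely a bias in static problems. The motion of ADAM along an exploding gradient recursion does not appear to have been derived.

The first contribution is an averaging analysis for unstable linear models. The gradient recursion then forgets nothing, and for a real pole the limiting differential equation is driven by the time integral of the gradient of the logarithm of the spectral radius (Theorem 1). The second contribution shows that ADAM acts as a projection onto the spectral radius $\beta_2^{1/4}$, for real and complex poles (Theorem 2). The fourth root appears since the squared gradient behaves like the fourth power of the state, while the second moment estimate cannot decay faster than $\beta_2^t$. The latter fact is exploited for static polynomial criteria in \cite{Bai26}. The third contribution proves that there is no restoring force in a class of chaotic models, so that ADAM converges outside the stability region (Theorem 3). The final contribution shows that this happens for the network architecture simulated in \cite{WZM25} (Theorem 4). The boundedness condition can hence not be dropped for that architecture.

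Section II defines the algorithm. Sections III and IV treat linear models, Section V treats chaotic models, and Section VI constructs the network. Section VII concludes.

\section{The Recursive Algorithm}

\subsection{Model Structure}
Time $t$ is counted in samples. The model of \cite{WZM25}, with sampling period $T_s$ and the first state as output, is given by the map
\begin{equation}
F(x,u,\theta)=x+T_s\left(x_2\ \ \dots\ \ x_n\ \ f(x,u,\theta)\right)^{\top}.
\label{model}
\end{equation}
Partial derivatives are written $F_x$, $F_u$ and $F_\theta$.

\subsection{Algorithm}
Let $\psi_t^{\top}$ be the first row of the state gradient $\Psi_t$, and let $\varepsilon_t=y_t-x_{t,1}$ be the output error. From fixed $\theta_0$, $x_0$, $\Psi_0$ and $m_0=v_0=0$, the algorithm computes $g_t=-\psi_t\varepsilon_t$ and
\begin{equation}
\begin{aligned}
m_t&=\beta_1m_{t-1}+(1-\beta_1)g_t,\\
v_t&=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\\
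D_t&=\frac{m_t/(1-\beta_1^t)}{\sqrt{v_t/(1-\beta_2^t)}+\epsilon},\\
\theta_t&=\theta_{t-1}-\alpha_tD_t,\\
x_{t+1}&=F(x_t,u_t,\theta_t),\\
\Psi_{t+1}&=F_x(x_t,u_t,\theta_t)\Psi_t+F_\theta(x_t,u_t,\theta_t).
\end{aligned}
\label{adam}
\end{equation}
The first three lines are element-wise. The {\em frozen} model is obtained by putting $\theta_t=\theta_0$ in the last two lines. The following conditions are used, where $\eta>0$ is small. All labels are local to this paper.
\begin{itemize}
\item[A1:] $0\leq\beta_1<\sqrt{\beta_2}<1$ and $\epsilon>0$.
\item[G1:] $\alpha_t=\eta\bar\alpha(\eta t)$, where $\bar\alpha$ is positive and continuous on $[0,\infty)$ and has infinite integral.
\item[G2:] $\alpha_t=\mu/(t+1/\eta)$ with $\mu>0$.
\end{itemize}
G1 includes both constant gains and G2, and G2 has the decay rate required in \cite{WZM25}. Below, $K$ denotes constants that do not depend on $t$ or $\eta$.

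The first lemma uses the logarithmic summation of \cite{Defossez22}. Put $\gamma=\beta_1/\sqrt{\beta_2}$ and $K_0=(1-\beta_1)/((1-\gamma)\sqrt{1-\beta_2})$.

{\em Lemma 1:} Under A1, each component satisfies $|m_t|\leq K_0\sqrt{v_t}$, for any sequence $g_t$. In particular $D_t$ is bounded. If $v_{t_0}>0$, then
\begin{equation}
\Big(\sum_{k=t_0+1}^{t}\frac{m_k^2}{v_k}\Big)^{\frac12}\leq K_0\Big(\log\frac{v_t}{\beta_2^{t-t_0}v_{t_0}}\Big)^{\frac12}+\frac{K_0}{1-\gamma}.
\label{logsum}
\end{equation}

{\em Proof:} Let $\bar g_k=|g_k|/\sqrt{v_k}\leq(1-\beta_2)^{-1/2}$, with $0/0=0$. Since $v_k\geq\beta_2^jv_{k-j}$,
\[
|m_k|/\sqrt{v_k}\leq(1-\beta_1)\textstyle\sum_{j}\gamma^j\bar g_{k-j}\leq K_0 .
\]
The terms with $k-j\leq t_0$ contribute at most $K_0\gamma^{k-t_0}$. For the others, use Young's convolution inequality and sum
\[
(1-\beta_2)\bar g_k^2=1-\frac{\beta_2v_{k-1}}{v_k}\leq\log\frac{v_k}{\beta_2v_{k-1}} .
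\]
This gives (\ref{logsum}). \hfill$\Box$

\section{Averaging Analysis of Unstable Linear Models}

\subsection{Conditions}
\begin{itemize}
\item[M1:] $f=a^{\top}x+b^{\top}u$ and $\theta=(a,b)$.
\item[S1:] $u_t$ and $y_t$ are arbitrary bounded sequences that do not depend on $\eta$.
\end{itemize}
The eigenvalues of $A(a)=F_x$ are $1+T_ss$, where $s$ is a root of
\[
\chi(s)=s^n-\textstyle\sum_{i=1}^na_is^{i-1}.
\]
Let $\Omega$ be the open set of $a$ for which $A(a)$ has a simple eigenvalue $\lambda=\rho e^{\iu\omega}\neq0$, $0\leq\omega\leq\pi$, such that all eigenvalues other than $\lambda$ and $\bar\lambda$ have modulus less than $\rho$. With $\partial_i=\partial/\partial a_i$,
\begin{equation}
\partial_i\lambda=T_ss^{i-1}/\chi'(s).
\label{dlambda}
\end{equation}
The right eigenvector is $r=(1\ s\ \dots\ s^{n-1})^{\top}$. The left eigenvector $l$ is scaled so that $lr=1$ for real $\lambda$ and $lr=2$ otherwise. A real vector then splits as $x=\re((lx)r)+x^{\perp}$, where $x^{\perp}$ lies in the invariant subspace of the remaining eigenvalues.
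\begin{itemize}
\item[M2:] The initial vector $a_0$ lies in $\Omega$, $\rho(a_0)>1$, and the frozen model has $\lim_{t\to\infty}\lambda^{-t}lx_t\neq0$.
\end{itemize}
The last part says that the unstable mode is excited. The limit equals $lx_0+T_sl_n\sum_{t\geq0}\lambda^{-t-1}b_0^{\top}u_t$, where the last component $l_n$ of $l$ is nonzero by controllability. It is thus nonzero w.p.1 if $b_0\neq0$ and the inputs are independent with densities.

By Lemma 1 and the Arzel\`a--Ascoli theorem, every sequence $\eta\to0$ has a subsequence along which $a_{\lfloor\tau/\eta\rfloor}$ converges locally uniformly. The locally Lipschitz limit $a(\tau)$ is called a {\em limit path}. Further subsequences are taken when needed, and $R(\tau)$ denotes the limit of $\sum_{t\leq\tau/\eta}\|a_t-a_{t-1}\|_1$. Define
\[
L(\tau)=\int_0^\tau\log\rho(a(\sigma))\,d\sigma,\qquad\rho_*=\beta_2^{1/4}.
\]
Let $\tau_e\leq\infty$ be the first positive time at which $L=0$ or $a\notin\Omega$. The interval $[0,\tau_e)$ is called the {\em burst}. Dots denote derivatives in $\tau$. A1, G1, M1, M2 and S1 are assumed throughout Sections III and IV.

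\subsection{The Gradient During a Burst}
Write $z_t=l(a_t)x_t=|z_t|e^{\iu\phi_t}$. Functions of $\tau$ are evaluated at $\tau=\eta t$, and $g_{t,i}$ is the component of $g_t$ that belongs to $a_i$.

{\em Lemma 2:} Uniformly on compact subsets of $[0,\tau_e)$,
\begin{equation}
\eta\log(1+\|x_t\|+\|\Psi_t\|)\leq L+o(1).
\label{upper}
\end{equation}
There is a locally Lipschitz $G:[0,\tau_e)\to\mathbb{C}^n$ such that, uniformly on compact subsets of $(0,\tau_e)$,
\begin{gather}
z_{t+1}/z_t=\lambda+o(1),\qquad\eta\log|z_t|=L+o(1),\label{mode}\\
2\eta g_{t,i}/|z_t|^2=\re G_i+\re(G_ie^{2\iu\phi_t})+o(1).\label{grad}
\end{gather}
For real $\lambda$, $G(\tau)=\int_0^\tau\nabla\log\rho\,d\sigma$. Otherwise
\begin{equation}
\Big\|G(\tau)-\int_0^\tau\frac{\nabla\lambda}{\lambda}d\sigma\Big\|\leq K\int_0^\tau\|G\|\,dR,
\label{Gcomplex}
\end{equation}
where $K$ depends only on a compact subset of $\Omega$ that contains the path up to time $\tau$.

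{\em Proof:} Fix $\bar\tau<\tau_e$ and let $\eta t\leq\bar\tau$. For small $\eta$, $a_t$ stays in a compact subset of $\Omega$ and $b_t$ is bounded. The discrete Lyapunov equation gives a norm $|\cdot|_a$, smooth in $a$, with $|A(a)x^{\perp}|_a\leq\kappa\rho(a)|x^{\perp}|_a$ and $\kappa<1$. Put
\[
e_t=|x_t^{\perp}|_{a_t}/|z_t|,\qquad\vartheta_t=\eta+1/|z_t|,
\]
and $\Delta_t=l(a_{t+1})-l(a_t)=O(\eta)$. Then
\begin{equation}
z_{t+1}=\lambda(a_t)z_t+\Delta_tA(a_t)x_t+O(1),
\label{zrec}
\end{equation}
and $x_{t+1}^{\perp}=A(a_t)x_t^{\perp}+O(\eta\|x_t\|+1)$. While $e_t\leq1$ and $\vartheta_t$ is small, it follows, with a slightly larger $\kappa<1$, that
\begin{equation}
\frac{z_{t+1}}{z_t}=\lambda(a_t)+O(\vartheta_t),\qquad e_{t+1}\leq\kappa e_t+K\vartheta_t\leq1.
\label{cone}
\end{equation}

By M2, the frozen model has $|z_t|\to\infty$ and $e_t\to0$. By continuity there is hence a fixed $T$ at which $|z_T|$ is large and $e_T\leq1$, for all small $\eta$. Choose $\tau_0>0$ with $\rho>1$ on $[0,\tau_0]$. Induction in (\ref{cone}) shows that $|z_t|$ grows geometrically on $[T,\tau_0/\eta]$. After that, as long as $|z_t|\geq1/\eta$, the sum of the $\vartheta_t$ is bounded, and (\ref{cone}) gives $\eta\log|z_{t+1}|=L+o(1)$. Since $L$ has a positive minimum on $[\tau_0,\bar\tau]$, this implies $|z_{t+1}|\geq1/\eta$. Thus (\ref{cone}) holds up to $\bar\tau/\eta$, $\sum_t\vartheta_t=O(1)$, and (\ref{mode}) follows. Moreover $e_t=O(\eta)$ when $\eta t$ is bounded away from zero.

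Let $\xi_t$ be the column of $\Psi_t$ that belongs to $a_i$, so that $\xi_{t+1}=A(a_t)\xi_t+(\partial_iA)x_t$. Put $\Gamma_t=l(a_t)\xi_t/z_t$ and $e'_t=|\xi_t^{\perp}|_{a_t}/|z_t|$. Subtraction of $\Gamma_t$ times (\ref{zrec}) from $l(a_{t+1})\xi_{t+1}$ gives
\begin{equation}
\begin{aligned}
z_{t+1}(\Gamma_{t+1}-\Gamma_t)={}&l(a_{t+1})(\partial_iA)x_t+O(|\Gamma_t|)\\
&+\Delta_tA(a_t)(\xi_t-\Gamma_tx_t).
\end{aligned}
\label{Gamma}
\end{equation}
As in (\ref{cone}), $e'_{t+1}\leq\kappa e'_t+K\eta|\Gamma_t|+K$. Consequently
\[
|\Gamma_{t+1}|+e'_{t+1}\leq(1+K\vartheta_t)(|\Gamma_t|+e'_t)+K .
\]
This gives $\Gamma_t=O(t)$, and then $e'_t=O(1)$ and $\Gamma_{t+1}-\Gamma_t=O(1)$. The columns that belong to $b$ have bounded forcing and obey the same bounds, which proves (\ref{upper}).

Let $G_i$ be a subsequential limit of $\eta\Gamma_{\lfloor\tau/\eta\rfloor}$, so that $G_i(0)=0$. The first components of $x_t$ and $\eta\xi_t$ are $\re z_t$ and $\re(G_iz_t)$, up to $o(|z_t|)$. Their product gives (\ref{grad}).

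Finally, multiply (\ref{Gamma}) by $\eta/z_{t+1}$ and sum over $t$. The term $O(|\Gamma_t|)$ disappears in the limit. For real $\lambda$, the first term contributes $\int\partial_i\lambda/\lambda$. The last one contributes nothing, since $\xi_t-\Gamma_tx_t=\xi_t^{\perp}-\Gamma_tx_t^{\perp}=O(|z_t|)$ when $e_t=O(\eta)$. For complex $\lambda$, the first term contains in addition $e^{-2\iu\phi_t}$ times a continuous function of $a_t$. This averages to zero, because $\phi_{t+1}-\phi_t=\omega+o(1)$ modulo $2\pi$ and $e^{2\iu\omega}\neq1$. The last term contributes at most $K\eta\|a_{t+1}-a_t\|_1(|\Gamma_t|+e'_t)$ per step, which gives (\ref{Gcomplex}). \hfill$\Box$

\subsection{The Average Updating Direction}
Call $\tau\in(0,\tau_e)$ {\em regular} if all $G_i(\tau)$ are nonzero and $\omega\neq\pi/2$. For $\rho\geq\rho_*$, put $\tilde\beta_1=\beta_1/\rho^2$, $\tilde\beta_2=\beta_2/\rho^4$ and
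\begin{equation}
c(\rho)=\frac{1-\beta_1}{1-\tilde\beta_1}\sqrt{\frac{1-\tilde\beta_2}{1-\beta_2}} .
\label{speed}
\end{equation}
Note that $c(1)=1$ and $c(\rho_*)=0$. For complex $Z\neq0$, let
\[
N(Z)=\re Z\big/\sqrt{(\re Z)^2+|Z|^2/2}.
\]

{\em Lemma 3:} The following holds at almost every regular $\tau$.

(i) $\dot R\leq2nK_0\bar\alpha\sqrt{\log^+(\rho/\rho_*)}$.

(ii) Let $\rho\geq\rho_*$ on $[0,\tau]$ and $\rho(\tau)>\rho_*$. For real $\lambda$,
\begin{equation}
\dot a_i=-\bar\alpha c(\rho)\sgn G_i .
\label{realode}
\end{equation}
For complex $\lambda$ and sufficiently small $1-\tilde\beta_2$,
\begin{equation}
\dot a_i=-\bar\alpha c(\rho)\big(N(G_i)+O(1-\tilde\beta_2)\big).
\label{complexode}
\end{equation}
The threshold and the constant in (\ref{complexode}) depend only on a lower bound for $|\sin2\omega|$.

{\em Proof:} Fix $i$ and put $h_{t,j}=\re G_i+\re(G_ie^{2\iu(\phi_t-j\omega)})$. By Lemma 2, for each fixed $j$,
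\begin{equation}
2\eta g_{t-j,i}/|z_t|^2=\rho^{-2j}h_{t,j}+o(1).
\label{window}
\end{equation}
Near a regular time, $\max_{0\leq j\leq2}|h_{t,j}|$ is bounded away from zero. Indeed, $h_{t,j}=2G_i$ for real $\lambda$, and otherwise $1$ and $e^{\pm2\iu\omega}$ are three distinct Vandermonde nodes.

For (i), let $t_0=\lfloor\tau/\eta\rfloor$ and $t=\lfloor\tau'/\eta\rfloor$, $\tau<\tau'<\tau_e$. The lower bound just found gives $\eta\log v_{t_0,i}\geq4L(\tau)+o(1)$. Furthermore,
\[
\frac{v_{t,i}}{\beta_2^{t-t_0}v_{t_0,i}}\leq1+\sum_{k=t_0+1}^t\frac{\beta_2^{t_0-k}g_{k,i}^2}{v_{t_0,i}} .
\]
By (\ref{upper}), $\eta$ times the logarithm of the right side is at most $4\int_\tau^{\tau'}\log^+(\rho/\rho_*)\,d\sigma+o(1)$. Insert this in (\ref{logsum}), apply the Cauchy--Schwarz inequality to $\sum_k\alpha_k|D_{k,i}|$, and let first $\eta\to0$ and then $\tau'\downarrow\tau$. Summation over $i$ gives (i).

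For (ii), consider $\eta t$ near $\tau$ and the terms $\beta_2^{j/2}\eta|g_{t-j,i}|/|z_t|^2$. For $\eta j$ below a small constant they decay geometrically in $j$, by (\ref{mode}), (\ref{grad}) and $\rho(\tau)>\rho_*$. For larger $j$, (\ref{upper}) bounds them by
\[
\exp\Big(-\frac2\eta\Big[\int_{\eta(t-j)}^{\eta t}\log\frac{\rho}{\rho_*}\,d\sigma+o(1)\Big]\Big),
\]
which is exponentially small in $1/\eta$. Since $\beta_1<\sqrt{\beta_2}$, (\ref{window}) may therefore be inserted term by term in both moments. The bias corrections and $\epsilon$ disappear in the limit, and $D_{t,i}=c(\rho)M_t/\sqrt{V_t}+o(1)$, where
\begin{align*}
M_t&=(1-\tilde\beta_1)\textstyle\sum_{j\geq0}\tilde\beta_1^jh_{t,j},\\
V_t&=(1-\tilde\beta_2)\textstyle\sum_{j\geq0}\tilde\beta_2^jh_{t,j}^2 .
\end{align*}
For real $\lambda$ this is (\ref{realode}). For complex $\lambda$, summation of the geometric series at the frequencies $2\omega$ and $4\omega$ gives
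\[
V_t=(\re G_i)^2+|G_i|^2/2+O\big((1-\tilde\beta_2)|G_i|^2\big).
\]
Also $|M_t|\leq2|G_i|$, and $M_t$ averages to $\re G_i$ since $e^{2\iu\phi_t}$ averages to zero. This gives (\ref{complexode}). \hfill$\Box$

\section{Recovery of Stability}

\subsection{Common Part}
The algorithm is said to {\em recover} if $\tau_e<\infty$ and there is a $K$ with the following property. For each $\tau>\tau_e$ close enough to $\tau_e$, and all small $\eta$ of the subsequence, $A(a_t)$ is stable and $x_t$, $\Psi_t$, $m_t$, $v_t$ are bounded by $K$ at $t=\lfloor\tau/\eta\rfloor$. This is a visit of the kind that the boundedness condition of \cite{WZM25} postulates.

{\em Lemma 4:} If $\tau_e<\infty$, $a(\tau_e)\in\Omega$, $\rho(\tau_e)<1$ and $\rho\geq\rho_*$ on $[0,\tau_e]$, then the algorithm recovers.

{\em Proof:} Here $L(\tau_e)=0$. The growth factor per step is bounded, so (\ref{upper}) extends to $[0,\tau_e]$. At $t=\lfloor\tau_e/\eta\rfloor$, $x_t$ and $\Psi_t$ are thus at most $e^{o(1/\eta)}$. So is $v_t$, since for $\sigma\leq\tau_e$
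\[
4L(\sigma)+(\tau_e-\sigma)\log\beta_2=-4\int_\sigma^{\tau_e}\log(\rho/\rho_*)\leq0 .
\]
On a short interval after $\tau_e$, all $A(a_t)$ are close to the stable matrix $A(a(\tau_e))$ and contract in a common norm. Hence $x_t$, then $\Psi_t$, and then $v_t$ reach bounded levels in $o(1/\eta)$ steps and keep them on that interval. Lemma 1 bounds $m_t$. \hfill$\Box$

\subsection{A Real Pole of Arbitrary Size}
Let $\lambda(a_0)$ be real. During the burst $\lambda$ stays real and keeps its sign, and by (\ref{dlambda})
\begin{equation}
\dot G_i=\partial_i\log\rho=T_ss^{i-1}/(\lambda\chi'(s)).
\label{Gdot}
\end{equation}
This is nonzero unless $\lambda=1$. Since $\dot G_i=0$ almost everywhere on $\{G_i=0\}$, almost every $\tau$ with $\lambda\neq1$ is regular. By Lemma 3(i), $\dot a=0$ almost everywhere on $\{\rho\leq\rho_*\}$. Therefore $\rho\geq\rho_*$ throughout, and (\ref{realode}) holds at almost every regular time.

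While $\rho>1$, the signs in (\ref{Gdot}) are constant. Hence $\rho$ decreases strictly, and $a$ follows the half-line
\begin{equation}
a=a_0-\nu\sgn\nabla\rho(a_0),\qquad\nu\geq0,
\label{line}
\end{equation}
with $\dot\nu=\bar\alpha c(\rho)\geq(1-\beta_1)\bar\alpha$. If $\lambda>1$, then $s$ is the largest real root of $\chi$ and all signs are positive. If $\lambda<-1$, it is the smallest real root and the $i$th sign is $(-1)^{n+i-1}$. In both cases all terms of $\chi(s)$ would have the same sign for $\nu>\|a_0\|_\infty$, which is impossible at a root. By G1, the path therefore reaches $\rho=1$ or leaves $\Omega$ in finite time.

Suppose that it reaches $\rho=1$ in $\Omega$. If $\lambda<0$, the signs in (\ref{Gdot}) never change, and $\rho$ continues to decrease while $\rho>\rho_*$. If $\lambda>0$, all $G_i$ are positive at the crossing, so the nearby times are regular. In addition $G_1$ remains positive, and
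\[
\frac{d}{d\tau}\log\rho=-\frac{\bar\alpha c(\rho)T_s}{\lambda\chi'(s)}\Big(1+\sum_{i=2}^ns^{i-1}\sgn G_i\Big)
\]
is negative when $|s|<1/2$ and $\rho>\rho_*$. In both cases $\rho$ passes below one and cannot approach one again. Then $L$ reaches zero in finite time, unless the path leaves $\Omega$ first. For $n=1$, $\Omega=\{\lambda\neq0\}$ cannot be left. Together with Lemma 4 this proves:

{\em Theorem 1:} Assume A1, G1, M1, M2 and S1, with $\lambda(a_0)$ real. Every limit path has $\tau_e<\infty$. During the burst $\rho\geq\beta_2^{1/4}$ and, almost everywhere,
\[
\dot a=-\bar\alpha c(\rho)\sgn G,\quad\dot G=\nabla\log\rho,\quad G(0)=0 .
\]
While the model is unstable, the path follows (\ref{line}) and $\rho$ decreases strictly. If (\ref{line}) reaches $\rho=1$ without leaving $\Omega$, the model is stable during the rest of the burst. If also $a(\tau_e)\in\Omega$, the algorithm recovers. For $n=1$ both provisos always hold.

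For a pole $\lambda>1$, ADAM thus traces the root locus of $\chi_0(s)+\nu(1+s+\dots+s^{n-1})$, where $\chi_0$ is the initial polynomial. The data have no influence on this motion.

\subsection{The Projection onto the Radius $\beta_2^{1/4}$}
Fix $\beta_1$, $\bar\alpha$ and a point $a^\circ\in\Omega$ with $\rho(a^\circ)=1$ and $\lambda(a^\circ)\neq\iu$. This covers the whole stability boundary except for a subset of lower dimension. Put $G^\circ=\nabla\lambda/\lambda$ at $a^\circ$. By (\ref{dlambda}), $G_1^\circ\neq0$. For complex $\lambda$, all $G_i^\circ$ are nonzero and $G_2^\circ/G_1^\circ=s$ is not real. Hence $\re G^\circ\neq0$ in both cases.

Let $\|a_0-a^\circ\|<\delta$ and $1-\beta_2<\delta$, where $\delta\leq\delta_1$ and $\delta_1$ is small. In this subsection the constants depend only on $a^\circ$, $\beta_1$, $\bar\alpha$ and $T_s$. The symbol $\asymp$ means equality up to such positive factors.

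Consider the part of the burst where $R\leq\delta_1$. There $a=a^\circ+O(\delta_1)$. Lemma 2 gives $\sup_{[0,\tau]}\|G\|\leq K\tau+K\delta_1\sup_{[0,\tau]}\|G\|$, and consequently
\[
G(\tau)=\tau\big(G^\circ+O(\delta_1)\big).
\]
For complex $\lambda$ all positive times are then regular. For real $\lambda$ almost all are, by Section IV-B. Lemma 3(i) again gives $\rho\geq\rho_*$. Put
\[
Y=\log(\rho/\rho_*),\qquad Y_*=\log(1/\rho_*)\asymp1-\beta_2 .
\]
Then $1-\tilde\beta_2=1-e^{-4Y}=O(\delta_1)$, and (\ref{speed}) gives $c(\rho)\asymp\sqrt{Y/Y_*}$. Since $\dot Y=\sum_i\re(\partial_i\lambda/\lambda)\dot a_i$, Lemma 3 gives
\[
\dot Y=-\bar\alpha c(\rho)\big(Q+O(\delta_1)\big).
\]
Here $Q=\|G^\circ\|_1$ for real $\lambda$, and $Q=\sum_iN(G_i^\circ)\re G_i^\circ$ otherwise. In both cases $Q>0$. Fix $\delta_1$ so small that $Q$ dominates the error. As $K_0\asymp Y_*^{-1/2}$, it follows that
\begin{equation}
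-\dot Y\asymp\bar\alpha\sqrt{Y/Y_*},\qquad\dot R\leq-K\dot Y .
\label{descent}
\end{equation}
Thus $R\leq K(Y(0)-Y)=O(\delta)$. For small $\delta$ this is less than $\delta_1$, so (\ref{descent}) holds on the entire burst, and the path stays in a compact subset of $\Omega$.

Since $\bar\alpha\asymp1$ on $[0,1]$, (\ref{descent}) shows that the part of the burst with $Y>0$ has length $O(\sqrt{Y(0)Y_*})=O(\delta)<1$. Once $Y=0$, the path is constant and $\dot L=-Y_*$. Hence $\tau_e<\infty$ and $L(\tau_e)=0$. As $\rho$ is nonincreasing and starts above one, $\rho(\tau_e)<1$.

Finally, $\dot L=Y-Y_*$. The change of variable $y=Y/Y_*$ shows that $L$ gains at least
\[
K^{-1}Y_*^2\int_1^{Y(0)/Y_*}(y-1)y^{-1/2}\,dy
\]
while $\rho>1$, and loses at most $KY_*^2$ while $\rho_*<\rho<1$. If $Y(0)/Y_*$ exceeds a constant, $L$ thus remains positive until $\rho=\rho_*$. With Lemma 4, the result is:

{\em Theorem 2:} Fix $\beta_1<1$, $\bar\alpha$, and $a^\circ\in\Omega$ with $\rho(a^\circ)=1$, $\lambda(a^\circ)\neq\iu$. There are $\delta,K>0$ such that the following holds under A1, G1, M1, M2 and S1, whenever $\|a_0-a^\circ\|<\delta$ and $1-\beta_2<\delta$. For every limit path:

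(i) During the burst, $\rho$ decreases strictly while $\rho>\beta_2^{1/4}$, and $a$ is constant once $\rho=\beta_2^{1/4}$.

(ii) The algorithm recovers, $\beta_2^{1/4}\leq\rho(\tau_e)<1$, and
\[
\|a(\tau_e)-a_0\|\leq K\big(\rho(a_0)-\rho(\tau_e)\big).
\]

(iii) If $\rho(a_0)-1\geq K(1-\beta_2)$, then $\rho(\tau_e)=\beta_2^{1/4}$.

The hyper-parameter $\beta_2$ hence plays the role of the stability margin in a classical projection algorithm. For orientation, $0.999^{1/4}\approx0.99975$.

\section{Trapping in Chaotic Models}

\subsection{Conditions}
In Section IV the output error grew together with the gradient, and their product carried information about the pole. A nonlinear model can instead have a bounded state and an exploding gradient. Let $n=1$ and put
\[
J_t=F_x(x_t,u_t,\theta_t),\quad P_t=J_0\cdots J_{t-1},\quad\zeta_t=\psi_t/P_t .
\]
In the following conditions, $0<p\leq1$ and $0<q<1$ are constants.
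\begin{itemize}
\item[M3:] The inputs $u_t$, $t\in\mathbb{Z}$, are i.i.d. in a compact set $U$. There are a compact interval $X\ni x_0$ and a closed ball $B$ centered at $\theta_0$, such that $F$ is $C^2$ near $X\times U\times B$ and maps this set into $X$.
\item[M4:] $E|F_x(x,u_0,\theta)|^{-p}\leq q$ on $X\times B$.
\item[M5:] On $X\times B$, for all Borel functions $\varphi$ with $|\varphi|\leq1$,
\[
\big|E[\sgn(F_x(x,u_0,\theta))\,\varphi(F(x,u_0,\theta))]\big|\leq q .
\]
\item[M6:] In the frozen model, all components of $\lim_t\zeta_t$ are nonzero w.p.1.
\item[S2:] $y_t=H(u_{t-1},u_{t-2},\dots)+w_t$. The function $H$ is bounded, and changes by at most $Kq^\ell$ when its first $\ell$ arguments are kept fixed. The $w_t$ are i.i.d., bounded, independent of the input, and have a bounded density.
\end{itemize}
M4 says that the model stretches the state space, and M5 that it folds it. M6 is the counterpart of the excitation in M2, and its limit exists by (\ref{zeta}) below. By M4, Markov's inequality and the Borel--Cantelli lemma, each fixed $\theta\in B$ has $\liminf_tt^{-1}\log|P_t|\geq p^{-1}\log(1/q)>0$ w.p.1. No model in $B$ is therefore exponentially stable. A1, G2, M3--M6 and S2 are assumed in this section.

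\subsection{The Average Updating Direction}
For the analysis, let $F$ and its derivatives be evaluated at the projection $\bar\theta_t$ of $\theta_t$ onto $B$. This changes nothing until $\theta_t$ leaves $B$. Let $\mathcal{F}_t$ be generated by $u_k$, $k<t$, and $w_k$, $k\leq t$. Repeated conditioning in M4 gives
\begin{equation}
E|P_k/P_t|^p\leq q^{t-k},\qquad k\leq t.
\label{moment}
\end{equation}
Since $\zeta_{t+1}=\zeta_t+F_\theta/P_{t+1}$, the limit $\zeta$ of $\zeta_t$ exists, and
\begin{equation}
E\sup\nolimits_{k\geq t}\|\zeta_k-\zeta\|^p\leq Kq^t .
\label{zeta}
\end{equation}
For fixed $t$, $\zeta_t$ tends to its frozen counterpart as $\eta\to0$. By (\ref{zeta}), the same holds in probability for $\zeta$. The events $\mathcal{E}_\nu=\{\min_i|\zeta_i|\geq\nu\}$, where $\zeta_i$ are the components of $\zeta$, therefore satisfy
\begin{equation}
\lim_{\nu\downarrow0}\liminf_{\eta\to0}\Pr(\mathcal{E}_\nu)=1
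\label{event}
\end{equation}
by M6.

A random sequence $Z_t$ is called {\em negligible} if $\Pr(|Z_t|>t^{-\kappa})\leq Kt^{-\kappa}$ for some $\kappa>0$, uniformly in $\eta$. A sum of two negligible sequences is negligible. So is the product of a negligible sequence and a sequence with a uniformly bounded moment of some positive order.

The first step approximates $D_t$ by a function of recent data. Put $\ell=\lfloor c_0\log t\rfloor$ and $t_0=t-3\ell$, with $c_0>0$ so small that $t_0\geq t/2$. For $t_0\leq k\leq t$, let $\tilde x_k$ and $\tilde J_k$ be generated from $x_{t_0}$ by the same inputs, with the parameter held at $\bar\theta_{t_0}$. By G2, $\|\bar\theta_k-\bar\theta_{t_0}\|\leq K\ell/t$. Errors grow by a bounded factor per step, so for small $c_0$
\begin{equation}
|x_k-\tilde x_k|+|J_k-\tilde J_k|\leq Kt^{-1/2}.
\label{freeze}
\end{equation}
By M4, all these $J_k$ exceed $t^{-1/4}$ in modulus, outside an event of probability $O(\ell t^{-p/4})$ for large $t$. Outside that event,
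\begin{equation}
\frac{\tilde J_k\cdots\tilde J_{t-1}}{J_k\cdots J_{t-1}}=1+O(\ell t^{-1/4}),\qquad t_0\leq k\leq t .
\label{ratio}
\end{equation}
For $t-\ell\leq k\leq t$, obtain $\tilde y_k$ from $y_k$ by setting all inputs before time $t-2\ell$ to a fixed value. Then $|y_k-\tilde y_k|\leq Kq^\ell$ by S2. Define
\[
h_k=-\varepsilon_k\frac{P_k}{P_t},\qquad\tilde h_k=\frac{\tilde x_k-\tilde y_k}{\tilde J_k\cdots\tilde J_{t-1}},
\]
with $\tilde h_k=0$ for $k<t-\ell$. Note that $g_k=P_t\zeta_kh_k$. The sum
\begin{equation}
\textstyle\sum_{k=1}^t\|\zeta_kh_k-\zeta\tilde h_k\|
\label{errsum}
\end{equation}
is negligible. Indeed, $\sup_k\|\zeta_k\|$ and $\sum_{k\leq t}|P_k/P_t|$ have bounded $p$th moments. The part of the latter sum with $k<t-\ell$ has $p$th moment $O(q^\ell)$ by (\ref{moment}), which handles the old terms. For the recent terms, (\ref{zeta}) replaces $\zeta_k$ by $\zeta$. Then (\ref{freeze}), (\ref{ratio}) and the bound on $y_k-\tilde y_k$ replace $h_k$ by $\tilde h_k$.

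Let $\tilde m$ and $\tilde v$ be the two moments at time $t$, formed from $\tilde h_k$ in place of $g_k$. By the triangle inequality, (\ref{errsum}) bounds the moduli of
\[
m_{t,i}/P_t-\zeta_i\tilde m\quad\text{and}\quad\sqrt{v_{t,i}}/|P_t|-|\zeta_i|\sqrt{\tilde v}.
\]
The effects of the bias corrections and of $\epsilon/|P_t|$ are negligible as well. Moreover $\tilde v\geq(1-\beta_2)(\tilde x_t-\tilde y_t)^2$. Since $w_t$ has a bounded density and is independent of the other terms in $\tilde x_t-\tilde y_t$, $\tilde v^{-1/2}$ has a bounded moment of order $1/2$. As $D_t$ is bounded, division shows that
\begin{equation}
1_{\mathcal{E}_\nu}\big(D_t-d_t\sgn\zeta\big)\ \text{is negligible},
\label{approx}
\end{equation}
where (\ref{ratio}) has been used for the sign of $P_t$, and
\[
d_t=\sgn(P_{t_0}\tilde J_{t_0}\cdots\tilde J_{t-1})\,\tilde m/\sqrt{\tilde v}.
\]
The scalar $d_t$ is $\mathcal{F}_t$-measurable, and $|d_t|\leq K_0$ by Lemma 1.

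The second step shows that the sign of $d_t$ is forgotten. Given $\mathcal{F}_{t_0}$, the factor $\sgn(\tilde J_{t-2\ell}\cdots\tilde J_{t-1})\tilde m/\sqrt{\tilde v}$ depends only on $\tilde x_{t-2\ell}$, on the inputs from time $t-2\ell$ on, and on $w_{t-\ell},\dots,w_t$. For $\ell\geq1$, integration over these inputs and noises leaves a function of $\tilde x_{t-2\ell}$ that is bounded by $K_0$. M5 can then be applied to each of the $\ell$ preceding steps, which gives
\[
|E[d_t\mid\mathcal{F}_{t_0}]|\leq K_0q^\ell .
\]
Thus $|E[d_kd_t]|\leq K_0^2q^\ell$ for $k\leq t-3\ell$, and
\[
E\Big(\sum_{t\leq T}d_t\Big)^2\leq2K_0^2\sum_{t\leq T}(tq^{\ell}+3\ell+1).
\]
Since $q^\ell$ decays as a power of $t$, this and (\ref{approx}) give a $\kappa\in(0,1)$ such that, for fixed $\nu$,
\begin{equation}
E\|S_T\|\leq KT^{1-\kappa},\qquad S_T=1_{\mathcal{E}_\nu}\textstyle\sum_{t\leq T}D_t .
\label{zero}
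\end{equation}

\subsection{Convergence Outside the Stability Region}
Put $W_T=\sum_{t\geq T}\|S_t\|/(t+1/\eta)^2$. By (\ref{zero}), $EW_1=O(\eta^\kappa)$, and so $W_T\to0$ w.p.1 as $T\to\infty$.

Let $K_1$ bound $\|D_t\|$. For $T\leq t\leq T+\|S_T\|/(2K_1)$ one has $\|S_t\|\geq\|S_T\|/2$ and $t\leq3T/2$. These terms of $W_T$ alone show that
\begin{equation}
\|S_T\|/(T+1/\eta)\leq3\sqrt{K_1W_T}.
\label{maximal}
\end{equation}
On $\mathcal{E}_\nu$, summation by parts gives
\[
\theta_0-\theta_T=\alpha_TS_T+\textstyle\sum_{t<T}(\alpha_t-\alpha_{t+1})S_t .
\]
By G2 and (\ref{maximal}), the first term tends to zero and the series converges absolutely. Furthermore,
\[
\sup\nolimits_T\|\theta_T-\theta_0\|\leq\mu\big(3\sqrt{K_1W_1}+W_1\big),
\]
which tends to zero in probability as $\eta\to0$. When it is less than the radius of $B$, the projection is never active. With (\ref{event}), this proves:

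{\em Theorem 3:} Assume A1, G2, M3--M6 and S2, and let $\delta>0$. With a probability that tends to one as $\eta\to0$, the estimate $\theta_t$ of (\ref{adam}) converges,
\[
\sup_t\|\theta_t-\theta_0\|<\delta,\qquad\lim_{T\to\infty}\frac1T\sum_{t=1}^TD_t=0 .
\]

This happens although $\sum_t\alpha_t=\infty$. Only the first bound of Lemma 1 was used, so the theorem also holds for the sign-sign setting $\beta_1=\beta_2=0$ of \cite{WZM25}, with $K_0=1$.

\section{An Analytical Example}

The simulations of \cite{WZM25} use one hidden tanh layer of width eight. M3--M6 are now verified for such a network, with $n=1$, all weights and biases adapted, $X=U=[-1,1]$, and uniformly distributed input. The use of noise to average over the folds of a strongly expanding map follows \cite{LianStenlund12}.

\subsection{The Network}
Let $\mathcal{T}(\cos\vartheta)=\cos13\vartheta$ be the Chebyshev polynomial of degree 13, and put
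\[
F^0(x,u)=\tfrac34\mathcal{T}(\sigma),\qquad\sigma=(x+u)/2=\cos\vartheta .
\]
Then $|F^0_x|\geq\frac{39}{8}|\sin13\vartheta|$. Since $\pi/13<1/4$, every subinterval of $[-1,1]$ of length $1/4$ contains a critical point and a zero of $\mathcal{T}$.

Choose the seven units $\tanh(j\delta\sigma)$, $j=1,\dots,7$. All odd Taylor coefficients of tanh are nonzero, and the matrix $(j^{2k-1})_{j,k=1}^7$ is invertible. Output weights of size $O(\delta^{-13})$ therefore match the odd polynomial $\frac34\mathcal{T}$ up to order 13, with a remainder $O(\delta^2)$. Let the eighth unit contribute $-\tanh(\delta x)/\delta$, and divide the output weights by $T_s$. Then $F-F^0=O(\delta^2)$ in $C^2(X\times U)$. An arbitrarily small change makes all output weights nonzero. Each component of $F_\theta$, divided by a nonzero constant, is then within $O(\delta^2)$ of one of the functions
\begin{equation}
1,\quad x,\quad u,\quad\sigma .
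\label{four}
\end{equation}
These approximations persist on a neighbourhood of the chosen weights, and M3 holds there when $\delta$ is small.

\subsection{Verification of the Conditions}
For M4, note that for fixed $x$, $\sigma$ is uniform on a subinterval of $[-1,1]$ of length one. Hence
\[
E\log|F^0_x|\geq\log\tfrac{39}{8}+\int_0^\pi\log|\sin13\vartheta|\,\sin\vartheta\,d\vartheta .
\]
Insert $\log|\sin y|=-\log2-\sum_{j\geq1}\cos(2jy)/j$, and use $\int_0^\pi\cos(2k\vartheta)\sin\vartheta\,d\vartheta=2/(1-4k^2)<0$ for $k\geq1$. The integral is then seen to be at least $-2\log2$, so $E\log|F^0_x|\geq\log(39/32)>0$.

The zeros of $\mathcal{T}'$ are simple. Therefore $\Pr(|F_x|\leq y)\leq Ky$, uniformly in $x$ and in $F$ near $F^0$ in $C^2$. It follows that $E\log|F_x|$ is uniformly positive near $F^0$, and that
\[
E|F_x|^{-p}=1-pE\log|F_x|+O(p^2).
\]
A small $p$ gives M4, with $p$ and $q$ independent of small $\delta$.

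For M5, fix $x$ and take a critical point of $\mathcal{T}$ in the middle half of the range of $\sigma$. On its two sides there are closed intervals of $u$ on which $F^0_x$ has strictly opposite signs, and whose images contain a common closed interval $I$ of positive length in their interiors. This persists for nearby $x$ and $F$. Since $F_u$ is bounded, the distributions of $F$ on $\{F_x>0\}$ and on $\{F_x<0\}$ both dominate a fixed multiple of Lebesgue measure on $I$. This common part cancels in M5, and compactness of $X$ gives a uniform $q<1$.

For M6, consider one component of the frozen gradient, scaled as in (\ref{four}). It obeys $\psi_{t+1}=J_t\psi_t+\varphi(x_t,u_t)$ with $|\varphi|\leq2$. The limit $\zeta$ vanishes only if
\[
\psi_t=-\textstyle\sum_{k\geq t}\varphi(x_k,u_k)/(J_t\cdots J_k).
\]
By M4 there is a level $\Lambda$, independent of small $\delta$, such that the series has modulus below $\Lambda$ with conditional probability at least $1/2$. Thus $\Pr(\zeta\neq0\mid\mathcal{F}_t)\geq1/2$ when $|\psi_t|\geq\Lambda$.

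When $|\psi_t|<\Lambda$, first take $F=F^0$ and $\varphi$ exactly as in (\ref{four}), and select inputs as follows. Choose $u_t$ with $J_t=0$, so that $x_{t+1}=\pm3/4$. Next choose $u_{t+1}$ with $J_{t+1}=0$, with the sign of $x_{t+1}$, and with $|u_{t+1}|\geq1/2$. Then $|\psi_{t+2}|\geq1/2$ for all four functions. From then on choose zeros of $\mathcal{T}$, where $|J|\geq39/8$, so that $|\psi|$ at least doubles in each step. A fixed number of steps gives $|\psi|>2\Lambda$.

By uniform continuity, $|\psi|>\Lambda$ is still reached when $\delta$ is small and the inputs lie within a fixed distance of the selected ones. Hence $\Pr(\zeta\neq0\mid\mathcal{F}_t)$ is bounded below by a positive constant for all $t$. L\'evy's zero-one law gives $\zeta\neq0$ w.p.1, which is M6. The result is:

{\em Theorem 4:} Consider (\ref{model}) with $n=1$, a tanh network of width eight, and i.i.d. inputs that are uniform on $[-1,1]$. There is a nonempty open set of initial weights for which M3--M6 hold, for every $x_0\in[-1,1]$ and every $\Psi_0$, including $\Psi_0=0$. For each such initial value, each setting that satisfies A1 and G2, and each system that satisfies S2, ADAM converges to a model with a positive Lyapunov exponent, with a probability that tends to one as $\eta\to0$.

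The system may be a contracting network of the same architecture, so that a perfect model exists. The limit lies neither in a compact set of exponentially stable models nor on its boundary. Both alternatives in the conclusion of \cite[Theorem 4]{WZM25} thus fail, which shows that its boundedness condition is a real restriction.

\section{Conclusions}
The paper showed that the ability of recursive ADAM to repair an unstable model depends on the type of instability. An exploding linear mode produces a restoring motion, which near a generic boundary point acts as a projection onto the spectral radius $\beta_2^{1/4}$. A chaotic model that stretches and folds its state produces no average motion, and with a decaying gain the algorithm converges to such a model.

All results are limits of small gain, with $\beta_2$ fixed. The linear results describe one burst with one dominant pole or conjugate pair. They do not cover changes of the dominant pole, or convergence after the recovery. The chaotic weights form an open set, but they are large, and no claim is made about how often common initializations reach them.

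\end{document}
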